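\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{The Value of Long-Term Memory in Over-the-Air Aggregation of Gaussian Updates: A Logarithmic Law and Error Floors for Many Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Long-term memory is known to improve convergence bounds for over-the-air federated learning (AirFL) with truncated channel inversion. We determine what memory can achieve when arbitrary codes are allowed. In each of $T$ rounds, $K$ statistically identical devices produce independent Gaussian updates and share a fading channel with fixed total signal-to-noise ratio $\Gamma$. The gains are independent across devices and rounds, with unit mean and sub-exponential tails, as in Rayleigh fading. At the end, the server estimates the sum of all updates. We show that the least mean squared error, in units of one round's variance, is $(1+o(1))\Gamma^{-1}\ln\min\{K,T\}$ as $K,T\to\infty$. It is attained by linear error feedback with one memory vector per device. If devices remember only their last $W$ updates, then for large $K$ every code has error $\Omega(T/W)$, provided that $2W\le\min\{T,K/\mathrm{polylog}\,K\}$. For fixed $W$ and fading that is flat within a round, we find the limiting error per round exactly. The lower bounds hold in every model dimension, and allow noiseless feedback, global causal channel knowledge and up to $K$-fold bandwidth expansion.
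\end{abstract}

\section{Introduction}
In over-the-air federated learning (AirFL), the channel adds up the model updates of the devices. A device in a deep fade cannot afford to invert its channel, so truncated channel inversion drops the affected entries \cite{zhu}. Amiri and G\"und\"uz \cite{amiri} carry the dropped entries into the next round. AirFL-Mem, due to Wen, Xing and Simeone \cite{wen}, carries them indefinitely, following sparsified SGD with memory \cite{stich}. The convergence bound for AirFL-Mem has no error floor, whereas the bound for short-term memory has one.

Both results are upper bounds for particular algorithms. They do not show that a better code could not replace long-term memory, or that AirFL-Mem makes the best use of it. These questions require a converse for interactive protocols whose inputs keep arriving during training.

Related work falls into two groups. The first optimizes linear transceivers. Cao et al.\ \cite{cao} show that regularized channel inversion is optimal among slot-by-slot linear schemes, and Tang et al.\ \cite{tang} let a device wait for a good slot. The second gives converses for arbitrary codes. Uncoded transmission is optimal in certain Gaussian problems with matched bandwidth \cite{nazer,gastpar}, while lattice codes can improve on it when more bandwidth is available \cite{nazer}. Lower bounds that are tight up to logarithmic factors are known for one-shot estimation \cite{lee}, and order-wise lower bounds are known for optimization with gradients encoded one at a time \cite{jha,jhamac}. These converses address neither fading nor the length of the memory.

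We study independent Gaussian updates and many statistically identical devices at a fixed total signal-to-noise ratio (SNR) $\Gamma$. Under the assumptions of Sec.~\ref{sec:model}, the contributions are the following.
\begin{itemize}
\item With long-term memory, the least error accumulated over $T$ rounds is $(1+o(1))\Gamma^{-1}\ln\min\{K,T\}$. In particular, it stays bounded as $T\to\infty$ for fixed $K$. Under Rayleigh fading, AirFL-Mem itself accumulates $\Omega(T/\ln T)$.
\item With a memory of $W\le K/\mathrm{polylog}\,K$ updates and $K$ large, the error of every code grows linearly in $T$. For flat fading and fixed $W$, the error per round tends to an explicit constant $p_W$ as $K,T\to\infty$.
\item For learning a Gaussian mean under a local Gaussian prior, the same quantities bound from below the number of rounds of data lost to the channel. The logarithmic law and the constant $p_W$ are attained when $T=o(K)$.
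\end{itemize}
The main technical step extracts a linear decoder from an arbitrary interactive code, with a loss that does not grow with the model dimension $d$. A central limit theorem in $K$ would not suffice, since $d$ may be far larger than $K$.

Sec.~\ref{sec:model} gives the model and Sec.~\ref{sec:scheme} the scheme. Sec.~\ref{sec:limits} states the limits, Sec.~\ref{sec:learning} applies them to learning, and Sec.~\ref{sec:concl} concludes.

\section{System Model and Preliminaries}\label{sec:model}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|X\|=(\E|X|^2)^{1/2}$, and $\avg$ for an arithmetic mean. Information is measured in nats.

\subsection{Learning Protocol}
In round $t\in[T]$, device $k\in[K]$ obtains an update $S_{k,t}\in\mathbb R^d$. With ideal communication, the total change in the server's model is a multiple of
\begin{equation}\label{eq:target}
\Theta=\frac1{\sqrt K}\sum_{k=1}^K\sum_{t=1}^T S_{k,t}.
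\end{equation}
After round $T$ the server outputs $\hat\Theta$, and the \emph{error} is $D=\|\hat\Theta-\Theta\|^2/d$.

\begin{assumption}[Gaussian updates]\label{as:1}
The updates $S_{k,t}$ are i.i.d.\ $\mathcal N(0,I_d)$.
\end{assumption}

Losing one round completely therefore costs $D=1$. We write $w_j=T-j+1$ for the number of rounds in which update $j$ is available.

\subsection{Communication Model}
Each round has $n$ real channel uses, where $d\le n\le Kd$. The server receives
\begin{equation}\label{eq:channel}
Y_t=\sum_{k=1}^K V_{k,t}+Z_t,\qquad V_{k,t}=G_{k,t}^{1/2}x_{k,t},\qquad \|x_{k,t}\|^2\le \frac{\Gamma d}{K}.
\end{equation}
Here the $Z_t$ are i.i.d.\ $\mathcal N(0,I_n)$, the diagonal matrix $G_{k,t}$ holds the power gains, and $\Gamma>0$ is fixed. A complex channel use with known phase counts as two real ones. Updates, gains and noise are mutually independent.

\begin{assumption}[Fading]\label{as:2}
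The matrices $G_{k,t}$ are i.i.d.\ over $(k,t)$. Each diagonal entry has the law of a variable $g\ge0$ with $\E g=1$ and $\E e^{g/c_0}\le2$ for some $c_0>0$.
\end{assumption}

The entries of one matrix may be dependent. This covers the entrywise Rayleigh fading of \cite{wen} with equal path losses. It also covers \emph{flat} fading, in which $G_{k,t}=g_{k,t}I_n$.

Let $H^t$ consist of the gains of all devices up to round $t$, together with independent public randomness. Put $H=H^T$ and $Y=(Y_1,\dots,Y_T)$. A \emph{protocol with memory $W$} consists of arbitrary measurable maps
\begin{equation}\label{eq:protocol}
x_{k,t}=\varphi_{k,t}\big((S_{k,j})_{j\in\mathcal W_t},\,Y^{t-1},\,H^t\big),\qquad \hat\Theta=\hat\Theta(Y,H),
\end{equation}
that satisfy the power constraint, where $\mathcal W_t=\{j\ge1:t-W<j\le t\}$. The dependence on $Y^{t-1}$ includes any model broadcast. The case $W=1$ has no memory, $W=2$ contains the short-term mechanism of \cite{amiri}, and $W=\infty$ contains AirFL-Mem. We denote the infimum of the error over these protocols by $D_W$.

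\section{AirFL with Soft Long-Term Memory}\label{sec:scheme}
\subsection{Motivation}
Consider AirFL-Mem under Rayleigh fading, with any deterministic thresholds and output $\hat\Theta=\sum_t\beta_tY_t$. Each entry of an update is either delivered in full, by inverting some gain $g_t$, or never delivered. By the power constraint, the first case contributes at least $1/(\Gamma g_t)$ to the noise variance $\sum_t\beta_t^2$, on average over devices, entries and gains. The second case contributes $1$ to the error. By Jensen's inequality,
\begin{equation}\label{eq:hard}
D\ge T\,\E\min\Big\{1,\frac1{\Gamma\max_{t\le T}g_t}\Big\}\ge\frac{T}{1+\Gamma(1+\ln T)}.
\end{equation}
Energy is quadratic in the amount delivered, so it is cheaper to deliver a small fraction of the memory in every round.

\subsection{Soft Masking}
Define
\begin{equation}\label{eq:p}
p_0=1,\qquad p_{w+1}=\E\frac{p_w}{1+\Gamma g\,p_w}.
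\end{equation}
For $W=\infty$, each device starts from $m_{k,0}=0$ and computes, entry by entry on $d$ channel uses,
\begin{equation}\label{eq:soft}
m_{k,t}=\frac{m_{k,t-1}+S_{k,t}}{1+\Gamma p_{T-t}\,g_{k,t}},\qquad
x_{k,t}=\frac{\Gamma p_{T-t}\sqrt{g_{k,t}}}{\beta_t\sqrt K}\,m_{k,t}.
\end{equation}
The server outputs $\hat\Theta=\sum_t\beta_tY_t$, where the constants $\beta_t$ make the power constraints tight. This is AirFL-Mem with the mask $1\{g\ge\epsilon\}$ replaced by $g/(g+\epsilon_t)$, where $\epsilon_t=1/(\Gamma p_{T-t})$. It uses only local channel knowledge and no feedback. The mask has the regularized form of \cite{cao}, and \eqref{eq:p} is a Riccati recursion of the kind found in control with random coefficients \cite{athans}.

For general $W$, fix a device and an entry, with gains $g_1,\dots,g_T$. Update $j$ is last available in round $e_j=\min\{j+W-1,T\}$. For $j\le t\le e_j$, put
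\begin{equation}\label{eq:rb}
r_{t,j}=\prod_{i=j}^t\frac1{1+\Gamma p_{e_j-i}\,g_i},\qquad b_{t,j}=p_{e_j-t}\,r_{t,j},\qquad r_j=r_{e_j,j}.
\end{equation}
Thus $r_{t,j}$ is the fraction of update $j$ still undelivered after round $t$. If update $j$ has variance $\sigma_j^2$ per entry, the device sends
\begin{equation}\label{eq:window}
x_t=\frac{\Gamma\sqrt{g_t}}{\beta_t\sqrt K}\sum_{j\in\mathcal W_t}b_{t,j}S_j,\qquad
\beta_t^2=\Gamma\sum_{j\in\mathcal W_t}\sigma_j^2\,\E[g_tb_{t,j}^2].
\end{equation}
For $W=\infty$ this reduces to \eqref{eq:soft}.

\begin{lemma}\label{lem:soft}
Suppose that the updates are centered, uncorrelated, and independent of the gains and noise. Then \eqref{eq:window} meets the power constraint and has error $\sum_j\sigma_j^2p_{\min\{w_j,W\}}$. Moreover,
\[
p_w=\frac1{\Gamma w}+O\Big(\frac{\ln(1+w)}{w^2}\Big).
\]
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:soft}. \end{IEEEproof}

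\subsection{Long Horizons}\label{sec:solo}
Soft masking alone has error $\Gamma^{-1}\ln T+O(1)$. When $T>K$, we also let the memory absorb channel noise. This is possible when one device transmits alone and observes the output, as in Schalkwijk--Kailath coding \cite{sk}.

In each of the first $T-K$ rounds, every device forms $v_k=m_{k,t-1}+S_{k,t}$. Let $s_t^2$ be its second moment per entry. One device $k$, chosen uniformly by the public randomness, sends $\sqrt\Gamma\,v_k/s_t$, which meets the average power constraint. The server forms, entrywise,
\[
\hat v=\frac{s_t\sqrt{\Gamma g_{k,t}}}{1+\Gamma g_{k,t}}\,Y_t
\]
and adds $\hat v/\sqrt K$ to its output. The chosen device stores $v_k-\hat v$, and the others store their own $v_k$.

Given the current gain, $v_k-\hat v$ has second moment $s_t^2/(1+\Gamma g_{k,t})$ per entry. Hence
\[
s_{t+1}^2=\Big(1-\frac{1-p_1}K\Big)s_t^2+1,\qquad\text{so that}\qquad s_t^2\le\frac K{1-p_1}.
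\]
After these rounds the server is missing exactly $K^{-1/2}\sum_km_{k,T-K}$. The memories are uncorrelated, because given $H$ they are linear in disjoint sets of independent centered variables.

The last $K$ rounds run \eqref{eq:soft}, with $m_{k,T-K}+S_{k,T-K+1}$ as the first update. By Lemma~\ref{lem:soft},
\begin{equation}\label{eq:long}
D\le\frac{Kp_K}{1-p_1}+\sum_{w=1}^{K-1}p_w\le\frac{\ln K}\Gamma+O(1).
\end{equation}

\section{Fundamental Limits of AirFL with Memory}\label{sec:limits}
The constants $C$ and $K_0$ below depend only on $\Gamma$ and the law of $g$.

\subsection{Long-Term Memory}
\begin{theorem}\label{thm:long}
Under Assumptions~\ref{as:1} and \ref{as:2}, for all $K\ge K_0$, all $T$ and $d$, and $d\le n\le Kd$,
\[
\frac1\Gamma\ln\min\Big\{T,\frac K{\ln^CK}\Big\}-C\ \le\ D_\infty\ \le\ \frac1\Gamma\ln\min\{T,K\}+C.
\]
In particular, $D_\infty=(1+o(1))\Gamma^{-1}\ln\min\{K,T\}$ as $K,T\to\infty$.
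\end{theorem}

The two bounds differ by $O(1)$ when $T\le K/\ln^CK$, and by $O(\ln\ln K)$ in general. The leading term is the same for every fading law in Assumption~\ref{as:2}. Thus, with long-term memory, deep fades cost nothing to leading order, and unusually strong channels give no gain.

\subsection{Short-Term Memory}
\begin{theorem}\label{thm:short}
Under Assumptions~\ref{as:1} and \ref{as:2}, the following hold uniformly in $d$ and in $d\le n\le Kd$.
\begin{enumerate}
\item[(a)] If $K\ge K_0$ and $2W\le\min\{T,K/\ln^CK\}$, then
\[
\frac{T}{CW}\le D_W\le C\Big(\frac TW+\ln W\Big).
\]
\item[(b)] If the fading is flat and $W<\infty$ is fixed, then $D_W/T\to p_W$ as $K,T\to\infty$ at any relative speed.
\item[(c)] If the fading is flat and $T$ and $W\le\infty$ are fixed, then $D_W\to\sum_{w=1}^Tp_{\min\{w,W\}}$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) say that soft masking is exactly optimal in these limits, even against protocols with feedback, global channel knowledge and more bandwidth. The floor $p_W$ is an aggregation error per round. It is a different quantity from the gradient-norm floor in \cite{wen}.

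\subsection{The Converse}
Both theorems are proved in Appendix~\ref{app:thms} from the following bound. For $\alpha\in\{0,1\}^T$, replace the target \eqref{eq:target} by
\[
\Theta=\sum_k\Theta_k,\qquad \Theta_k=K^{-1/2}\sum_j\alpha_jS_{k,j}.
\]

\begin{proposition}\label{prop:conv}
There is an absolute constant $C_1$ such that, under Assumptions~\ref{as:1} and \ref{as:2}, the error $D$ for this target satisfies the following as $K\to\infty$, uniformly in $d$, $n$, $\alpha$ and the protocol.
\begin{enumerate}
\item[(i)] Uniformly in $T\le K/\ln^{C_1}K$, we have $D\ge\sum_j\alpha_j/(1+\Gamma w_j)-o(1)$.
\item[(ii)] For flat fading, fixed $T$ and memory $W$, we have $D\ge\sum_j\alpha_jp_{\min\{w_j,W\}}-o(1)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof} See Appendices~\ref{app:white}--\ref{app:prop}. \end{IEEEproof}

The proof reveals devices and pieces of the noise to the server at equal rates, in the spirit of the pinning method \cite{montanari}. At a suitable stage, the response of the optimal estimate to one more piece of noise defines a matrix $B$. The signal of a single device is weak, and it enters the channel in the same way as the noise. Its effect on the estimate, tested against that device's updates, is therefore described by the same matrix. The protocol then pays the two costs of a linear decoder, namely noise amplification $|B|^2$ and the undelivered part of the updates.

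\section{The Communication-Learning Trade-Off}\label{sec:learning}
Consider the loss $\frac12|\theta-\xi|^2$. In round $t$, device $k$ draws a sample $\xi_{k,t}=\theta^*+S_{k,t}$, which is equivalent to a stochastic gradient at any broadcast model. Take the independent prior $\theta^*\sim\mathcal N(0,I_d/K)$, which is worth one round of data. Protocols are as in \eqref{eq:protocol}, with $\xi$ in place of $S$, and power is also averaged over the prior.

With ideal communication, the least value of $\|\hat\theta-\theta^*\|^2$ is $d/(K(T+1))$. Write its least value over the channel as
\[
\frac{d}{K(T+1-\mathcal L_W)},
\]
so that $\mathcal L_W$ is the number of rounds of data lost.

\begin{corollary}\label{cor:learn}
Under Assumptions~\ref{as:1} and \ref{as:2}, for all $K$, $T$ and $W$,
\[
D_W\le\mathcal L_W\le\Big(1+\frac{2T}K\Big)\sum_{w=1}^Tp_{\min\{w,W\}}.
\]
\end{corollary}
\begin{IEEEproof} See Appendix~\ref{app:learn}. \end{IEEEproof}

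Suppose that $T\to\infty$ and $T=o(K)$. With long-term memory, the best protocol loses $(1+o(1))\Gamma^{-1}\ln T$ rounds. With fixed memory $W$ and flat fading, it loses a fraction $p_W+o(1)$ of all rounds.

\section{Conclusions}\label{sec:concl}
For Gaussian updates and many devices at fixed total SNR, the accumulated aggregation error is linear in time under short-term memory, whatever code is used. Long-term memory reduces it to $\Gamma^{-1}\ln\min\{K,T\}$ to leading order, and linear error feedback attains this value.

The converse is asymptotic in $K$, and its constants have not been optimized. We have not determined the exact floor under frequency-selective fading. The schemes are designed for the error at the end of training, and we make no claim about their convergence on non-convex losses.

\appendices
\section{Proof of Lemma~\ref{lem:soft}}\label{app:soft}
By \eqref{eq:p}, $\E(1+\Gamma p_wg)^{-1}=p_{w+1}/p_w$. Independence across rounds gives
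\begin{equation}\label{eq:mart}
\E[r_j\mid g_1,\dots,g_t]=b_{t,j}\quad(j\le t\le e_j),\qquad \E r_j=p_{\min\{w_j,W\}}.
\end{equation}
With $r_{j-1,j}=1$, we have $r_{t-1,j}-r_{t,j}=\Gamma g_tb_{t,j}$, so $1-r_j=\Gamma\sum_{t=j}^{e_j}g_tb_{t,j}$. Multiplying by $r_j$ and taking expectations yields
\begin{equation}\label{eq:identity}
p_{\min\{w_j,W\}}=\E r_j^2+\Gamma\sum_{t=j}^{e_j}\E[g_tb_{t,j}^2].
\end{equation}
By \eqref{eq:window}, each transmitted entry has power $\Gamma/K$. Writing $r_{k,j}$ for the value of $r_j$ at device $k$, we have, entrywise,
\begin{equation}\label{eq:output}
\hat\Theta=K^{-1/2}\sum_{k,j}(1-r_{k,j})S_{k,j}+\sum_t\beta_tZ_t.
\end{equation}
The error is $\sum_j\sigma_j^2\E r_j^2+\sum_t\beta_t^2$, which has the stated value by \eqref{eq:identity}.

Let $q_w=1/p_w$, $y=q_w+\Gamma g$ and $\bar y=q_w+\Gamma$. Then
\[
\frac1{q_{w+1}}=\E\frac1y=\frac1{\bar y}+\E\frac{(y-\bar y)^2}{\bar y^2y}.
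\]
Since $y\ge q_w$, it follows that
\[
\Gamma-\frac{\Gamma^2\,\mathrm{Var}(g)}{q_w}\le q_{w+1}-q_w\le\Gamma .
\]
The sequence $q_w$ increases and its recursion has no finite positive fixed point, so $q_w\to\infty$. The last display gives first $q_w\sim\Gamma w$, and then $q_w=\Gamma w+O(\ln(1+w))$.

\section{A Whitening Lemma}\label{app:white}
The next lemma is an elementary second-moment analogue of Talagrand's transport inequality \cite{talagrand}.

\begin{lemma}\label{lem:white}
(a) Let $S$ be standard Gaussian, and let $I(S;\Omega)<\infty$. There is a function $\tilde S$ of $(S,\Omega)$ such that
\[
\E[\tilde S\mid\Omega]=0,\qquad \E[\tilde S\tilde S^\top\mid\Omega]=I,\qquad \|S-\tilde S\|^2\le2I(S;\Omega).
\]
In particular, $\|\E[S\mid\Omega]\|^2\le2I(S;\Omega)$.

(b) Let $S_1,\dots,S_T$ be independent standard Gaussian vectors with $I(S_{\ge i};\Omega\mid S_{<i})\le\eta w_i$ for all $i$. Obtain $\tilde S_j$ by applying (a) to $S_j$ and $(\Omega,S_{<j})$. Then $\E[\tilde S_j\tilde S_{j'}^\top\mid\Omega]=1\{j=j'\}I$, and for every nonincreasing $\phi\ge0$,
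\begin{equation}\label{eq:abel}
\sum_j\phi(w_j)\|S_j-\tilde S_j\|\le\sqrt{2\eta}\sum_{w=1}^T\phi(w).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\mu$ and $\Sigma$ be the conditional mean and covariance of $S$. The maximum entropy property of the Gaussian gives
\[
2I(S;\Omega)\ge\E\big[|\mu|^2+\mathrm{tr}(\Sigma-I-\ln\Sigma)\big].
\]
Hence $\Sigma$ is almost surely invertible. Take $\tilde S=\Sigma^{-1/2}(S-\mu)$. Then $\|S-\tilde S\|^2=\E[|\mu|^2+\mathrm{tr}(\Sigma^{1/2}-I)^2]$, and (a) follows from $(\sqrt\lambda-1)^2\le\lambda-1-\ln\lambda$.

In (b), orthogonality holds because $\tilde S_j$ is centered given $(\Omega,S_{<j})$. The chain rule gives $\sum_{j\ge i}\|S_j-\tilde S_j\|^2\le2\eta w_i$. By Cauchy--Schwarz, $\sum_{j\ge i}\|S_j-\tilde S_j\|\le\sqrt{2\eta}\,w_i$. Summation by parts gives \eqref{eq:abel}.
\end{IEEEproof}

\section{Extracting a Linear Decoder}\label{app:linear}
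Put
\[
\ell=\ln K,\qquad \varepsilon=\ell^{-2},\qquad \delta=\ell^{-C_1},\qquad \bar g=5c_0\ell,
\]
and assume $T\le\delta K$. The notation $\tO(x)$ means $O(\ell^{c}x)$, where the exponent $c$ is absolute and independent of $C_1$. We choose $C_1$ so large that each term $\tO(\delta^{1/4})$ below is $o(1)$.

Write $S_k=(S_{k,j})_j$ and $V_k=(V_{k,t})_t\in\mathbb R^{nT}$. Let $S_{-k}$ denote the updates of the other devices, and $S$ those of all devices. Given $J\subseteq[K]$, call one of the $nT$ channel uses \emph{bad} if some device has gain above $\bar g$ on it, or if its average gain over $J$ exceeds $1+\varepsilon$.

\begin{lemma}\label{lem:linear}
Consider a protocol with error $D=O(\ell)$. Let $a_{k,j}$ be a function of the gains of device $k$, the same function for all $k$, with $0\le a_{k,j}\le O(\alpha_j/w_j)$. Put $X_k=\sum_ja_{k,j}S_{k,j}$.

There are a deterministic set $J$ with $|J|\ge\varepsilon K$, a random element $\Omega$ that includes $(Y,H)$, and an $\Omega$-measurable matrix $B=[B_1,\dots,B_T]\in\mathbb R^{d\times nT}$ with the following properties.
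\begin{enumerate}
\item[(a)] For all $k\in J$ and all $i$, $\ I(S_{k,\ge i};\Omega\mid S_{k,<i},S_{-k})=\tO(w_id/K)$.
\item[(b)] The operator norm of $B$ is at most $\ell^2$, and its columns at bad channel uses vanish.
\item[(c)] With $Q=\sqrt K\avg_{k\in J}\E\ip{BV_k}{X_k}$,
\begin{equation}\label{eq:master}
dD\ge d\sum_j\E[2a_{1,j}-a_{1,j}^2]+2Q+(1-\varepsilon)\|B\|^2-o(d).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: choosing what to reveal.}
Write $Z=(Z_t)_t$ as a sum of $K$ independent $\mathcal N(0,I/K)$ pieces. Let $f(i,l)$ be the least error for $\Theta$ given $(Y,H)$, the first $l$ pieces and the updates of a set of $i$ devices, averaged over all such sets. This function is nonincreasing in both arguments, and $f(0,0)\le D$.

Put $L=\lceil\varepsilon K\rceil$ and $h=\lfloor\varepsilon^2K/2\rfloor$. For $0\le i<K-3L$ and $1\le s\le L+h$, define the nonnegative numbers
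\[
u(i,s)=f(i,i+s)-f(i+1,i+s),\qquad v(i,s)=f(i,i+s-1)-f(i,i+s).
\]
For each $s$, the sum of $u(i,s)+v(i,s)$ over $i$ telescopes and is at most $D$. Hence the average of
\[
K\Big[u(i,r+h)+\frac1h\sum_{s=r+1}^{r+h}v(i,s)\Big]
\]
over $i$ and $0\le r<L$ is at most
\[
\frac{K(L+h)}{(K-3L)L}\,D=(1+O(\varepsilon))D=D+o(1).
\]
Fix $i$, $r$ and a set of $i$ revealed devices for which the corresponding quantity is at most this average. Let $J$ be the set of remaining devices.

Let $Z^a$ be the sum of the first $i+r$ pieces, and let $Z^b$ be the sum of the next $h$. Then $Z^b$ has variance $\tau=h/K$ per entry, and $Z-Z^a$ has variance $\rho\ge\varepsilon+\tau$. Let $\mathcal G$ consist of $Y$, $H$, the revealed updates and $Z^a$.

Given $(Y,H)$ and some of the pieces, the posterior density of the updates is proportional to the prior density times
\begin{equation}\label{eq:posterior}
\prod_t\exp\Big(-\frac1{2\nu_0}\Big|Y_t-z_t-\sum_kV_{k,t}(s_k,Y^{t-1},H^t)\Big|^2\Big),
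\end{equation}
where $z$ is the sum of those pieces and $\nu_0$ is the remaining noise variance. Thus only sums of pieces matter. Define
\[
F_0=\E[\Theta\mid\mathcal G],\qquad F_1=\E[\Theta\mid\mathcal G,Z^b],\qquad \Xi=F_1-F_0,\qquad
\Delta_k=\E[\Theta\mid\mathcal G,Z^b,S_k]-F_1.
\]
By orthogonality of martingale increments, our choice gives
\begin{equation}\label{eq:budget}
K\avg_{k\in J}\|\Delta_k\|^2+\|\Xi\|^2/\tau\le dD+o(d).
\end{equation}
In \eqref{eq:posterior}, the pair $(S_k,Z^b)$ affects the other devices only through $V_k+Z^b$. Therefore
\begin{equation}\label{eq:markov}
\Delta_k=\Theta_k+\Phi_k-\Xi,\qquad\text{where $\Phi_k$ is a function of }(\mathcal G,V_k+Z^b).
\end{equation}

\emph{Step 2: isolating independent noise.}
The vector $N^0=Z^b-(\tau/\rho)(Z-Z^a)$ is independent of $(S,H,Z,Z^a)$. Its variance is $\tau(1-\tau/\rho)\ge\tau(1-\varepsilon/2)$. Put $\kappa=\sqrt\delta$. On an enlarged probability space, split $N^0=N'+N_1+N_2$ into independent isotropic Gaussian vectors, jointly independent of $(S,H,Z,Z^a)$. Choose them so that $N=N_1+N_2$ has variance $(1-\varepsilon)\tau$ and $N_1$ has variance $\kappa(1-\varepsilon)\tau$. Set
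\[
Z'=Z^b-N=(\tau/\rho)(Z-Z^a)+N',\qquad \Omega=(\mathcal G,Z').
\]
Then $(N_1,N_2)$ is independent of $(S,\Omega)$. Since $N'$ has variance at least $\varepsilon\tau/2$, the conditional variance $\nu$ of $Z$ given $(Z^a,Z')$ satisfies $1/\nu\le1/\varepsilon+2\tau/\varepsilon^3\le2/\varepsilon$.

To prove (a), also condition on $(H,Z^a,Z')$, which is independent of $S$. Given the earlier outputs, the signals of the other devices are then known. So $Y_t$ is equivalent to $V_{k,t}$ plus fresh Gaussian noise of variance $\nu$. Rounds $t<i$ carry no information about $S_{k,\ge i}$. Each later round carries at most
\[
\tfrac12\,\E\sum_{m=1}^n\ln\big(1+g_m\E[x_m^2\mid H]/\nu\big),
\]
where $g_m$ and $x_m$ are the gains and inputs of device $k$ in that round. We have $\ln(1+gy)\le\ln^+(g/\bar g)+\bar gy$, and Assumption~\ref{as:2} gives $\E\ln^+(g/\bar g)\le K^{-5}$. The contribution of a round is thus at most $nK^{-5}+\bar g\Gamma d/(K\nu)=\tO(d/K)$, which proves (a).

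If $V_k+N_1$ is observed as well, the two observations in a round combine into one whose inverse noise variance is $\tO(1/\kappa)$. So (a) also holds for $(\Omega,V_k+N_1)$, with an extra factor $1/\kappa$. Dropping $S_{-k}$ from the conditioning cannot increase either information, since $S_{-k}$ is independent of $S_k$.

Let $\tilde S_{k,j}$ be given by Lemma~\ref{lem:white}(b) for $\Omega$, and define
\[
\tilde X_k=\sum_ja_{k,j}\tilde S_{k,j},\qquad X_k^\circ=X_k-\E[X_k\mid\Omega],\qquad
\mu_k=\E[X_k\mid\Omega,V_k+N_1],\qquad \psi_k=\mu_k-\E[X_k\mid\Omega].
\]
Apply \eqref{eq:abel} with $\phi(w)=1/w$, once for $\Omega$ and once for $(\Omega,V_k+N_1)$. In both cases the whitened sum is conditionally centered, so
\begin{equation}\label{eq:small}
\|X_k-\tilde X_k\|+\|X_k^\circ-\tilde X_k\|=\tO\big(\sqrt{d/K}\big),\qquad
\|\psi_k\|\le\|\mu_k\|=\tO\big(\sqrt{d/(K\kappa)}\big).
\end{equation}

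\emph{Step 3: the matrix.}
The vector $\Xi$ is a function of $(\Omega,N)$. For fixed $\Omega$, expand it in Hermite polynomials of $N$:
\[
\Xi=\E[\Xi\mid\Omega]+B^0N+\Xi_{\ge2}.
\]
The three terms are orthogonal. Hence
\begin{equation}\label{eq:B0}
(1-\varepsilon)\|B^0\|^2\le\|\Xi\|^2/\tau=O(d\ell).
\end{equation}
By Mehler's formula \cite{janson}, conditioning on $N_1$ multiplies the norm of the component of degree $q$ by $\kappa^{q/2}$, and different degrees remain orthogonal. Thus
\begin{equation}\label{eq:hermite}
\E[\Xi\mid\Omega,N_1]=\E[\Xi\mid\Omega]+B^0N_1+\Xi',\qquad\|\Xi'\|\le\kappa\|\Xi\|=\tO(\kappa\sqrt d).
\end{equation}

Consider the span of the bad columns of $B^0$ and of its left singular vectors with singular value above $\ell^2$. Let $\Pi$ be the orthogonal projector onto the complement of this span, and set $B=\Pi B^0$. Then (b) holds, and $|B|\le|B^0|$.

By a union bound and Bernstein's inequality, a channel use is bad with probability at most $2K^{-4}+e^{-c'\varepsilon^2|J|}=O(K^{-4})$, where $c'>0$ depends on $c_0$. There are $nT\le K^2d$ channel uses. Together with \eqref{eq:B0} and the power constraint, this gives
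\begin{equation}\label{eq:rank}
\E\,\mathrm{rank}(I-\Pi)=O(d/\ell^3),\qquad \|BV_k\|\le\ell^2\sqrt{\bar g\Gamma Td/K}=\tO(\sqrt{\delta d}).
\end{equation}

\emph{Step 4: the cost of one device.}
We have
\begin{equation}\label{eq:test}
K\|\Delta_k\|^2\ge2\sqrt K\,\E\ip{\Delta_k}{\Pi X_k^\circ}-\|\Pi X_k^\circ\|^2,\qquad
\|\Pi X_k^\circ\|^2\le\|X_k\|^2=d\sum_j\E a_{k,j}^2.
\end{equation}
We evaluate the inner product for each of the three terms of \eqref{eq:markov}.

First, $\E\ip{\Xi}{\Pi X_k^\circ}=0$, because $X_k^\circ$ is centered given $(\Omega,N)$.

Second, $\sqrt K\|\Theta_k\|\le\sqrt{Td}$. By \eqref{eq:small}, replacing $X_k^\circ$ with $\tilde X_k$ in $\sqrt K\,\E\ip{\Theta_k}{\Pi X_k^\circ}$ changes it by $\tO(d\sqrt\delta)$. Now write $S_{k,j}=\tilde S_{k,j}+(S_{k,j}-\tilde S_{k,j})$ inside $\Theta_k$. By \eqref{eq:rank}, the whitened parts contribute
\[
\sum_j\E[a_{k,j}\,\mathrm{rank}\,\Pi]=d\sum_j\E a_{k,j}-O(d/\ell^2).
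\]
The difference $S_{k,j}-\tilde S_{k,j}$ is a function of $(\Omega,S_{k,\le j})$. It is therefore correlated only with the part $\sum_{j'\le j}a_{k,j'}\tilde S_{k,j'}$ of $\tilde X_k$, whose norm is $O(\sqrt{d/w_j})$. By \eqref{eq:abel} with $\phi(w)=w^{-1/2}$, these differences contribute $\tO(d\sqrt\delta)$ in total. Hence
\begin{equation}\label{eq:direct}
\sqrt K\,\E\ip{\Theta_k}{\Pi X_k^\circ}=d\sum_j\E a_{k,j}+o(d).
\end{equation}

Third, $\Phi_k$ is a function of $(\Omega,V_k+N_1,N_2)$, and $\psi_k$ is the conditional mean of $X_k^\circ$ given these variables. By \eqref{eq:markov},
\[
\E\ip{\Phi_k}{\Pi X_k^\circ}=\E\ip{\Phi_k}{\Pi\psi_k}=\E\ip{\Xi}{\Pi\psi_k}+\E\ip{\Delta_k-\Theta_k}{\Pi\psi_k}.
\]
Since $\Pi\psi_k$ is a function of $(\Omega,S,N_1)$, we may replace $\Xi$ by the right side of \eqref{eq:hermite}. Its first term contributes zero, because $\E[\psi_k\mid\Omega]=0$. Its second term contributes
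\begin{align*}
\E\ip{BN_1}{\psi_k}=\E\ip{BN_1}{\mu_k}
&=\E\ip{B(V_k+N_1)}{X_k}-\E\ip{BV_k}{\mu_k}\\
&=\E\ip{BV_k}{X_k}-\E\ip{BV_k}{\mu_k}.
\end{align*}
Here we used the definition of $\mu_k$ and the independence of $N_1$ from $(S,\Omega)$. By \eqref{eq:budget}, \eqref{eq:small}, \eqref{eq:hermite} and \eqref{eq:rank},
\begin{align}
\Big|\sqrt K\avg_{k\in J}\E\ip{\Phi_k}{\Pi X_k^\circ}-Q\Big|
&\le\sqrt K\avg_{k\in J}\|\mu_k\|\big(\|\Delta_k\|+\|\Theta_k\|+\|\Xi'\|+\|BV_k\|\big)\notag\\
&=\tO\big(d\sqrt{\delta/\kappa}+d\sqrt\kappa\big)=o(d).\label{eq:response}
\end{align}
Average \eqref{eq:test} over $J$, and insert \eqref{eq:direct} and \eqref{eq:response}. Combining the result with \eqref{eq:budget} and \eqref{eq:B0} proves \eqref{eq:master}.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:conv}}\label{app:prop}
Both claimed bounds are $O(\ell)$, so we may assume that $D=O(\ell)$. All averages over $k$ are over $J$.

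\emph{Part (i).}
Take $a_{k,j}=a_j=\alpha_j/(1+\Gamma w_j)$ in Lemma~\ref{lem:linear}. By \eqref{eq:small} and \eqref{eq:rank}, replacing $X_k$ with $\tilde X_k$ changes $Q$ by $o(d)$.

The vector $B_tV_{k,t}$ is a function of $(\Omega,S_{k,\le t})$, so it is uncorrelated with $\tilde S_{k,j}$ for $j>t$. Given $\Omega$, the sum $\sum_{j\le t}a_j\tilde S_{k,j}$ has second moment $A_tI$, where $A_t=\sum_{j\le t}a_j^2$. Cauchy--Schwarz and the power constraint give
\[
\sqrt K\,\big|\E\ip{B_tV_{k,t}}{\tilde X_k}\big|\le\sqrt{\Gamma dA_t}\,\|B_tG_{k,t}^{1/2}\|.
\]
Since the bad columns vanish, $\avg_k|B_tG_{k,t}^{1/2}|^2\le(1+\varepsilon)|B_t|^2$. Therefore
\[
|Q|\le\sum_t\sqrt{(1+\varepsilon)\Gamma dA_t}\,\|B_t\|+o(d).
\]
Insert this in \eqref{eq:master} and minimize over each $\|B_t\|$. As $\sum_tA_t=\sum_jw_ja_j^2=O(\ell)$ and $\varepsilon\ell\to0$,
\[
D\ge\sum_j\big[2a_j-(1+\Gamma w_j)a_j^2\big]-o(1)=\sum_j\frac{\alpha_j}{1+\Gamma w_j}-o(1).
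\]

\emph{Part (ii).}
Take $a_{k,j}=\alpha_jr_{k,j}$, with $r_{k,j}$ as in \eqref{eq:output}. This is allowed because $T$ is fixed and $r_{k,j}\le1$. Write $Q=\sum_tQ_t$, and define
\[
Q_t=\sqrt K\avg_k\sum_j\E\big[a_{k,j}\ip{B_tV_{k,t}}{S_{k,j}}\big],\qquad
\beta_t^2=\Gamma\sum_{j\in\mathcal W_t}\alpha_j\E[g_tb_{t,j}^2].
\]
We claim that
\begin{equation}\label{eq:Qt}
|Q_t|\le\beta_t\sqrt d\,\|B_t\|+o(d).
\end{equation}
Given this claim, \eqref{eq:master} yields $D\ge\sum_j\alpha_j\E[2r_j-r_j^2]-\sum_t\beta_t^2-o(1)$. By \eqref{eq:mart} and \eqref{eq:identity}, this is the required bound.

To prove \eqref{eq:Qt}, first let $j\notin\mathcal W_t$. The vector $a_{k,j}B_tV_{k,t}$ is a function of $\Omega$ and $(S_{k,j'})_{j'\in\mathcal W_t}$, and its norm is $\tO(\sqrt{d/K})$. By Lemmas~\ref{lem:linear}(a) and \ref{lem:white}(a), the conditional mean of $S_{k,j}$ given these variables also has norm $\tO(\sqrt{d/K})$. Such indices therefore contribute $o(d)$. From now on, $j$ ranges over $\mathcal W_t$.

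It remains to use the fact that $x_{k,t}$ cannot depend on future gains. The matrix $B_t$ can depend on them, so we average over independent copies of the future. Let $\mathcal P=(S,H^t,Y^{t-1})$ and $R=\lceil\sqrt K\rceil$. Given $\mathcal P$, draw $\Omega^1,\dots,\Omega^R$ independently from the conditional law of $\Omega$. A superscript $i$ marks a quantity computed from $\Omega^i$.

Each copy includes $(H^t,Y^{t-1})$. The chain rule and conditional independence give
\begin{align*}
I(S_k;\Omega^1,\dots,\Omega^R)
&\le I(S_k;H^t,Y^{t-1}\mid S_{-k})+R\,I(S_k;\Omega\mid S_{-k},H^t,Y^{t-1})\\
&\le R\,I(S_k;\Omega\mid S_{-k})=\tO(d/\sqrt K).
\end{align*}
Let $\hat S_k$ be the whitening of $S_k$ given all the copies, as in Lemma~\ref{lem:white}(a). Define
\[
u^i_{k,j}=a^i_{k,j}\sqrt{g_{k,t}},\qquad M_{k,j}=\avg_iu^i_{k,j}B_t^i.
\]
The numbers $u^i_{k,j}$ are bounded by a constant, since $a^i_{k,j}\le(1+\Gamma p_Tg_{k,t})^{-1}$. The input $x_{k,t}$ is a function of $\mathcal P$, and each pair $(\mathcal P,\Omega^i)$ has the law of $(\mathcal P,\Omega)$. Hence
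\[
Q_t=\sqrt K\avg_k\sum_j\E\ip{M_{k,j}x_{k,t}}{S_{k,j}}+o(d).
\]
Replacing $S_k$ with $\hat S_k$ changes this by $\tO(dK^{-1/4})$. Since $M_{k,j}$ is a function of the copies, Cauchy--Schwarz gives
\begin{equation}\label{eq:M}
|Q_t|\le\sqrt{\Gamma d}\,\Big(\avg_k\sum_j\|M_{k,j}\|^2\Big)^{1/2}+o(d).
\end{equation}

Split $u^i_{k,j}=\bar u_{k,j}+\tilde u^i_{k,j}$, where $\bar u_{k,j}=\E[u^i_{k,j}\mid\mathcal P]$. By \eqref{eq:mart}, $\bar u_{k,j}$ is the value of $\alpha_j\sqrt{g_t}\,b_{t,j}$ at device $k$. Thus $\avg_k\sum_j\bar u_{k,j}^2$ is an average of bounded i.i.d.\ variables with mean $\beta_t^2/\Gamma$. Using $|B_t^i|^2\le\ell^4d$ and Jensen's inequality,
\[
\E\avg_k\sum_j\bar u_{k,j}^2\Big|\avg_iB_t^i\Big|^2\le\frac{\beta_t^2}\Gamma\|B_t\|^2+O\big(\ell^4d/\sqrt{|J|}\big).
\]
Given $\mathcal P$, the vectors $(\tilde u^i_{k,j})_j$ are bounded, centered and independent over $(i,k)$, since each depends only on the future gains of device $k$ in copy $i$. Therefore
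\[
\E\avg_k\sum_j\Big|\avg_i\tilde u^i_{k,j}B_t^i\Big|^2
\le\ell^4d\,\avg_{i,i'}\E\Big|\avg_k\sum_j\tilde u^i_{k,j}\tilde u^{i'}_{k,j}\Big|
=O\Big(\ell^4d\Big[\frac1R+\frac1{\sqrt{|J|}}\Big]\Big).
\]
Both error terms are $o(d)$. The triangle inequality in \eqref{eq:M} now proves \eqref{eq:Qt}.

\section{Proof of Theorems~\ref{thm:long} and \ref{thm:short}}\label{app:thms}
All upper bounds follow from Lemma~\ref{lem:soft} and \eqref{eq:long}. The lower bound in Theorem~\ref{thm:short}(c) is Proposition~\ref{prop:conv}(ii) with $\alpha_j=1$ for all $j$.

For Theorem~\ref{thm:long}, let $T'=\min\{T,\lfloor K/\ln^{C_1}K\rfloor\}$. Reveal all updates of the first $T-T'$ rounds, and regard everything in those rounds as public randomness. What remains is a protocol with $T'$ rounds. Proposition~\ref{prop:conv}(i) gives
\[
D_\infty\ge\sum_{w=1}^{T'}\frac1{1+\Gamma w}-o(1)\ge\frac{\ln T'}\Gamma-O(1).
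\]

For Theorem~\ref{thm:short}(a) and (b), fix an integer $s$ and cut time into blocks of $s+W-1$ rounds. Reveal the updates of the last $W-1$ rounds of each block, and all updates after the last complete block. A signal sent during a block then involves no hidden update from another block. So \eqref{eq:posterior}, with $z=0$ and $\nu_0=1$, factors over the blocks.

Consequently, the hidden updates of different blocks are conditionally independent, and the least error is the sum of the least errors for the blocks. The factor of a block involves no later output or gain. Regard the revealed updates, and the gains and outputs that precede the block, as public randomness. The block is then a protocol with memory $W$ and $s+W-1$ rounds, with $\alpha_j=1\{j\le s\}$.

For (a), take $s=W$. There are at least $T/(4W)$ blocks. By Proposition~\ref{prop:conv}(i), each contributes at least
\[
\frac W{1+2\Gamma W}-o(1)\ge\frac1{1+2\Gamma}-o(1).
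\]
For (b), Proposition~\ref{prop:conv}(ii) gives
\[
D_W\ge\Big\lfloor\frac T{s+W-1}\Big\rfloor\big(sp_W-o(1)\big),
\]
where the $o(1)$ term does not depend on $T$. Divide by $T$, let $K,T\to\infty$, and then let $s\to\infty$.

\section{Proof of Corollary~\ref{cor:learn}}\label{app:learn}
The lower bound is a form of the van Trees argument \cite{gill}. Let $\Psi=K\theta^*-\sqrt K\,\Theta$, with $\Theta$ as in \eqref{eq:target}. This vector is jointly Gaussian with the samples and uncorrelated with each of them, so it is independent of $\hat\theta$. Hence
\[
d=\E\ip{\theta^*-\hat\theta}{\Psi}\le\|\theta^*-\hat\theta\|\,\big\|\E[\Psi\mid\theta^*,Y,H]\big\|.
\]
If $\theta^*$ is regarded as public randomness, the encoders have the form \eqref{eq:protocol}. Therefore $\|\E[\Theta\mid\theta^*,Y,H]\|^2\le d(T-D_W)$. As $\Theta$ is independent of $\theta^*$, the square of the last factor above is at most $Kd(1+T-D_W)$. This proves $\mathcal L_W\ge D_W$.

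For the upper bound, put $P=\sum_{w=1}^Tp_{\min\{w,W\}}$. Run \eqref{eq:window} on the samples, with $\sigma_j=1$ and each $\beta_t$ multiplied by $\sqrt{1+T/K}$. The power constraint holds because $(\sum_jb_{t,j})^2\le T\sum_jb_{t,j}^2$.

By \eqref{eq:output}, the coefficient of $\sqrt K\theta^*$ in an entry of the output is $\avg_{k\in[K]}\sum_j(1-r_{k,j})$. It has mean $T-P$ and variance at most $TP/K$. By \eqref{eq:mart} and \eqref{eq:identity}, the sampling noise and channel noise have total variance at most $T-P+TP/K$. The output is thus $(T-P)\sqrt K\theta^*$ plus an uncorrelated error of variance at most $T-P+2TP/K$ per entry. The best linear estimator gives
\[
T-\mathcal L_W\ge\frac{(T-P)^2}{T-P+2TP/K}\ge T-P-\frac{2TP}K,
\]
which is the stated bound.

\end{document}
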